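\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lemma}[thm]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\laa}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{A short proof for infinite horizon stopping problems\\
with (nearly) total reward criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Palczewski and Stettner on infinite
horizon optimal stopping of an ergodic Feller process. The rewards and the
discount rate are continuous and bounded, the discount rate is non-negative
but may vanish, and the running reward has a negative invariant mean. It is
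assumed that either the transition probabilities converge in total variation
at an integrable rate, locally uniformly in the starting point, or the
discounted averages of the running reward satisfy a locally uniform exponential
deviation bound. Both assumptions lead to the same pathwise estimate, the first
one through a fourth moment computation. From this estimate we deduce the
continuity of the value function, the optimality of the first entry into the
stopping set, and the variational inequality in the viscosity sense. Two
further hypotheses of the original theorem turn out to be unnecessary, as does
the finiteness of the total discount required there for exact optimality.
\end{abstract}

\section{Introduction}

The owner of a project collects a running reward $f$ until she sells it for a
price $g$. If cash flows are discounted at a rate $r$, and all three quantities
depend on a Markov process $(X_t)$, the project is worth
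\begin{equation}\label{eq:problem}
w(x)=\sup_\tau\,\limsup_{T\to\infty}\,
\ee^x\Big\{\int_0^{\tau\wedge T}e^{-\alpha_s}f(X_s)\,ds
+e^{-\alpha_{\tau\wedge T}}g(X_{\tau\wedge T})\Big\},
\qquad \alpha_t=\int_0^t r(X_s)\,ds .
\end{equation}
Stopping times may take the value $\infty$. We call $\tau$ $\ve$-optimal if its
upper limit in \eqref{eq:problem} is at least $w(x)-\ve$, and optimal if this
holds with $\ve=0$. For bounded rewards and $\inf r>0$, truncating the horizon
costs exponentially little, so the problem reduces to a finite horizon one.
When $r$ may vanish, the cost of truncation has to be controlled by the
ergodic behaviour of $(X_t)$.

Palczewski and Stettner \cite{PS14} achieved this for non-uniformly ergodic
processes. They construct the zero-potential of $f$, bound it from below for a
special class of rewards, and reach general rewards by approximation.
Continuity of $w$ is obtained by separate arguments under large deviation,
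strong Feller and moment assumptions. Stopping rules come from a
supermartingale analysis, carried out first without and then with discounting.
Their sequel \cite{PS16} treats $r\equiv0$ with unbounded $g$, again through
the zero-potential, and states continuity without the strong Feller or higher
moment assumption. Its shorter continuity argument
\cite[Corollary 4.4, Proposition 4.12]{PS16} infers locally uniform convergence
of the truncated functionals from a local bound on the mean of the optimal
stopping time. Such a bound does not by itself control the integral term, see
Section~\ref{sec:example}.

The aim of this note is to derive the whole main theorem of \cite{PS14} from
one pathwise estimate. We keep the setting of that paper. The state space $E$
is a separable metric space whose closed balls are compact, and $(X_t)$ is a
right-continuous time homogeneous Markov process on $E$ with semigroup $(P_t)$.
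The standing assumptions are:
\begin{description}
\item[(A1)] $P_t\,\mathcal C_0\subseteq\mathcal C_0$, where $\mathcal C_0$
consists of the continuous functions vanishing at infinity.
\item[(A2)] There is a probability measure $\mu$ such that
$\|P_t(x,\cdot)-\mu\|_{TV}\to0$ as $t\to\infty$, for all $x\in E$.
\item[(A3)] The functions $f,g,r$ are continuous and bounded, and $r\ge0$.
\end{description}
By (A1) we may take $(X_t)$ to be a standard process, with shifts $\theta_t$.
In particular it is strong Markov and quasi left-continuous
\cite[Chapter 3]{Dynkin}. By (A2) the measure $\mu$ is invariant. We write
$\laa$ for the generator on $\mathcal C_0$ and $\|\cdot\|$ for the supremum
norm, and we put $\bar f=f-\mu(f)$,
\[
\Lambda_t=\int_0^te^{-\alpha_s}ds,\qquad
J_t=\int_0^te^{-\alpha_s}\bar f(X_s)\,ds .
\]

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}, $\mu(f)<0$, and one of the following conditions:
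\begin{itemize}
\item[\rm(i)] $\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t)$ for all $x$ and $t$,
where $K\ge0$ is bounded on compact sets, $h\ge0$ and
$\int_0^\infty h(t)\,dt<\infty$;
\item[\rm(i$'$)] for all $\delta,\ve>0$ and every compact $L\subset E$ there
are $N,p>0$ such that
\[
\prob^x\{|J_{n\delta}|>\ve\Lambda_{n\delta}\}\le e^{-pn\delta},
\qquad n\ge N,\ x\in L .
\]
\end{itemize}
Then $w$ is finite and continuous, and it is a viscosity solution of
\begin{equation}\label{eq:VI}
\min\big(-\laa w+rw-f,\ w-g\big)=0 .
\end{equation}
For every $\ve>0$ the stopping time
$\tau_\ve=\inf\{t\ge0: g(X_t)\ge w(X_t)-\ve\}$ is $\ve$-optimal, and
$\tau^*=\inf\{t\ge0: g(X_t)\ge w(X_t)\}$ is optimal. If
$R=\lim_{t\to\infty}\alpha_t<\infty$ $\prob^x$-a.s., then $\tau^*<\infty$
$\prob^x$-a.s.
\end{thm}

This contains \cite[Theorem 1.1]{PS14}. There, (i) is accompanied by two more
hypotheses: the integrability of $K(X_T)$, and either the strong Feller
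property or a uniform bound on a higher moment of $K(X_T)$. Optimality of
$\tau^*$ is asserted there only for $R<\infty$.

The proof rests on the observation that each of (i) and (i$'$) makes the
expected \emph{number} of integer times at which an average of $f$ deviates
from $\mu(f)$ finite. As $f$ is bounded, this number controls the \emph{size}
of the deviations along each path, and hence the cost of truncating the
horizon. From the theory of optimal stopping we need only the finite horizon
theorem for bounded rewards, which is also the starting point of \cite{PS14}.

Several ingredients are borrowed. Summability of deviation probabilities is the
complete convergence of Hsu and Robbins \cite{HR}. It was studied for bounded
mixing sequences by Berbee \cite{Berbee}, and related to the overshoot of
linear boundaries by Chow and Lai \cite{CL}. Fourth moments go back to
Cantelli's proof of the strong law, and splitting a product at its largest time
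gap is standard for dependent variables, see \cite{DL}. From \cite{PS14} we
take the bound on the duration of good stopping rules (Lemma 2.4 there), the
comparison with finite horizons under a deviation bound (Section 2.4.1), the
identification of the limit of finite horizon rules (Lemma 2.12), and the
viscosity argument (Section 4). All these steps are proved below.

Section~\ref{sec:averages} deals with undiscounted averages under (i).
Section~\ref{sec:general} contains the pathwise estimate, the continuity of $w$
(Theorem~\ref{thm:cont}) and the assertions about stopping times
(Theorem~\ref{thm:opt}). Theorem~\ref{thm:visc} in Section~\ref{sec:VI}
completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:example} is an
example which the proof does not use.

\section{Undiscounted averages}\label{sec:averages}

Conditions (i) and (i$'$) will be used only through the following property:
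\begin{description}
\item[(S$_r$)] For every $\eta>0$ and every compact $L\subset E$,
\[
\sum_{n=1}^\infty\ \sup_{x\in L}\prob^x\{|J_n|>\eta\Lambda_n\}<\infty .
\]
\end{description}
We write (S$_0$) for the same property with $r$ replaced by $0$, that is, with
$J_n=\int_0^n\bar f(X_s)\,ds$ and $\Lambda_n=n$. Taking $\delta=1$ in (i$'$)
gives (S$_r$). Condition (i) is handled by the next lemma, in which $f$ is cut
off outside a compact set so that $K$ is never evaluated far away.

\begin{lemma}\label{lem:fourth}
Condition {\rm(i)} implies {\rm(S$_0$)}.
\end{lemma}
\begin{proof}
After an affine change of $f$ we have $0\le f\le1$. Enlarge $L$ so that
$\mu(L^c)\le\eta/2$. Then $\bar f\ge\psi-\mu(\psi)-\eta/2$ for $\psi=f1_L$, and
$-\bar f\ge\psi-\mu(\psi)-\eta/2$ for $\psi=(1-f)1_L$. By Markov's inequality
it is enough to show that, for Borel $\psi$ with $0\le\psi\le1_L$,
\begin{equation}\label{eq:fourth}
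\sum_{n=1}^\infty\frac1{n^4}\,\sup_{x\in L}\,
\ee^x\Big(\int_0^n\big(\psi(X_s)-\mu(\psi)\big)ds\Big)^4<\infty .
\end{equation}
Let $\beta(t)$ be the supremum of $|P_t\phi(x)-\mu(\phi)|$ over $x\in L$ and
Borel $\phi$ with $|\phi|\le1$. It is non-increasing because $\mu$ is
invariant, and $b=\int_0^\infty\beta(t)\,dt$ is finite by (i).

For times $0=t_0\le t_1\le\dots\le t_l$ put $u_i=t_i-t_{i-1}$ and
$Z_i=\psi(X_{t_i})-\mu(\psi)$. We claim that, if $\nu=\mu$ or $\nu=\delta_x$
with $x\in L$, then for $1\le k\le l$
\begin{equation}\label{eq:split}
\big|\ee^\nu\{Z_1\cdots Z_l\}
-\ee^\nu\{Z_1\cdots Z_{k-1}\}\,\ee^\mu\{Z_k\cdots Z_l\}\big|
\le2^{k-1}\beta(u_k).
\end{equation}
Indeed, let $\phi(y)=\ee^y\prod_{i=k}^l\big(\psi(X_{t_i-t_k})-\mu(\psi)\big)$,
so that $|\phi|\le1$ and $\mu(\phi)=\ee^\mu\{Z_k\cdots Z_l\}$. Expand
$Z_1\cdots Z_{k-1}$ into $2^{k-1}$ monomials $U$ in the variables
$\psi(X_{t_i})$. Each satisfies $|U|\le1$. Let $j<k$ be the last index
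occurring in $U$, with $j=0$ for the constant monomial. By the Markov property,
$U$ contributes
\[
\ee^\nu\big\{U\,\big(P_{t_k-t_j}\phi(X_{t_j})-\mu(\phi)\big)\big\}
\]
to the difference in \eqref{eq:split}. If $j=0$ and $\nu=\mu$, this is zero. In
all other cases $X_{t_j}\in L$ whenever $U\ne0$, so its modulus is at most
$\beta(t_k-t_j)\le\beta(u_k)$. This proves the claim.

Since $\ee^\mu Z_l=0$, the case $k=l$ of \eqref{eq:split} says that a product
of $l$ factors has expectation of modulus at most $2^{l-1}\beta(u_l)$, where
$u_l$ is its last gap. Use this for the shorter products in \eqref{eq:split}
with $l=4$. For $x\in L$, the choices $k=4,3,2$ bound
$|\ee^x\{Z_1Z_2Z_3Z_4\}|$ by
\[
8\beta(u_4),\qquad 4\beta(u_3)+4\beta(u_2)\beta(u_4),\qquad
2\beta(u_2)+4\beta(u_1)\beta(u_4),
\]
respectively. Splitting at the largest of $u_2,u_3,u_4$, we get
\[
|\ee^x\{Z_1Z_2Z_3Z_4\}|\le8\beta(u_2\vee u_3\vee u_4)
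+4\big(\beta(u_1)+\beta(u_2)\big)\beta(u_4).
\]
The fourth moment in \eqref{eq:fourth} is at most $4!$ times the integral of
the right-hand side over $(u_1,\dots,u_4)\in[0,n]^4$, hence at most
\[
576\,n\int_0^nu^2\beta(u)\,du+192\,b^2n^2 .
\]
Finally, $u^2\sum_{n\ge u}n^{-3}\le3/2$ for every $u>0$. The series in
\eqref{eq:fourth} is therefore bounded by $864\,b+192\,b^2\sum_nn^{-2}$.
\end{proof}

\section{Functional with a general discount rate}\label{sec:general}

From now on we assume (A1)--(A3), $m:=-\mu(f)>0$, and either (S$_r$) or
(S$_0$). By Section~\ref{sec:averages} this covers both cases of
Theorem~\ref{thm:main}. Let
\[
I_t=\int_0^te^{-\alpha_s}f(X_s)\,ds=J_t-m\Lambda_t,\qquad
Y_t=I_t+e^{-\alpha_t}g(X_t),\qquad
w_T(x)=\sup_{\tau\le T}\ee^xY_\tau .
\]
Directly from \eqref{eq:problem}, $g=w_0\le w_T\uparrow w$ as $T\to\infty$.
Since $\alpha$ is non-decreasing,
\begin{equation}\label{eq:clock}
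t\,e^{-\alpha_t}\le\Lambda_t,\qquad t\ge0 .
\end{equation}

\subsection{Finite horizon}

We quote the following result, which involves no ergodicity
(\cite[Corollary 3.6]{PS10}; see also \cite[Lemma 3.1, Theorem 3.4]{PS16}).
\begin{quote}\it
For a process satisfying {\rm(A1)} and bounded continuous functions $F,G$, the
value $v_T(x)=\sup_{\tau\le T}\ee^x\{\int_0^\tau F(X_s)\,ds+G(X_\tau)\}$ is
continuous in $(T,x)$, and the supremum is attained at
$\inf\{t\in[0,T]:G(X_t)\ge v_{T-t}(X_t)\}$.
\end{quote}
The discount is absorbed by the usual enlargement of the state space.

\begin{lemma}\label{lem:finite}
The map $(T,x)\mapsto w_T(x)$ is continuous, and $w_T(x)=\ee^xY_{\sigma_T}$ for
\[
\sigma_T=\inf\{t\in[0,T]:g(X_t)\ge w_{T-t}(X_t)\}.
\]
\end{lemma}
\begin{proof}
Apply the quoted result to the process $(X_t,a+\alpha_t)$ on
$E\times[0,\infty)$, with $F=e^{-a}f(x)$ and $G=e^{-a}g(x)$. Its value is
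$e^{-a}w_T(x)$. To check (A1) for this process it suffices, by the
Stone--Weierstrass theorem, to consider the functions $e^{-ka}\phi(x)$ with
$k\ge1$ and $\phi\in\mathcal C_0$. The semigroup maps such a function to
$e^{-ka}$ times
\[
\ee^x\{e^{-k\alpha_t}\phi(X_t)\}
=\sum_{j\ge0}(-k)^j\int_{0<s_1<\dots<s_j<t}
P_{s_1}\,r\,P_{s_2-s_1}\cdots r\,P_{t-s_j}\phi(x)\,ds ,
\]
and this is a uniformly convergent series of functions in $\mathcal C_0$.
\end{proof}

\subsection{A pathwise estimate}

\begin{lemma}\label{lem:path}
Let $\eta>0$. For all sufficiently large integers $T$ there are random
variables $\xi_T\ge0$ such that
\begin{equation}\label{eq:path}
J_t-J_T\le\eta\Lambda_t+\xi_T\qquad\text{for all }t\ge T,
\end{equation}
and, for every compact $L$, the quantity $\sup_{x\in L}\ee^x\xi_T$ is finite
and tends to $0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Put $c=\|\bar f\|$ and $\kappa=\eta/4$, and let $T\ge1\vee(c/\kappa)$.

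Assume first (S$_r$). Let $N_T$ be the number of integers $n\ge T$ with
$|J_n|>\kappa\Lambda_n$, and set $\xi_T=2(c+\kappa)N_T$. Then
$\sup_{x\in L}\ee^xN_T$ is bounded by a tail of the series in (S$_r$), which
gives the claim about expectations. Take $t\ge T$ and $k=\lfloor t\rfloor$. On
$\{N_T<\infty\}$, one of the integers $n=k,\dots,k+N_T$ satisfies
$|J_n|\le\kappa\Lambda_n$. The paths of $J$ and $\Lambda$ are Lipschitz with
constants $c$ and $1$, so $|J_k|\le\kappa\Lambda_k+\xi_T/2$. By
\eqref{eq:clock}, $|J_t-J_k|\le c\,e^{-\alpha_k}\le\kappa\Lambda_k$. Hence
$|J_t|\le2\kappa\Lambda_t+\xi_T/2$ for all $t\ge T$, and
\begin{equation}\label{eq:path2}
J_t-J_T\le2\kappa(\Lambda_t+\Lambda_T)+\xi_T .
\end{equation}
This implies \eqref{eq:path}.

Assume now (S$_0$), and take the variables $\xi_T$ just constructed for the
rate $r\equiv0$. For that rate \eqref{eq:path2} reads
$\int_T^u(\bar f(X_s)-2\kappa)\,ds\le4\kappa T+\xi_T$ for all $u\ge T$. The
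weight $e^{-\alpha_s}$ is positive and non-increasing. The second mean value
theorem therefore gives, path by path, a point $u\in[T,t]$ with
\[
\int_T^te^{-\alpha_s}\big(\bar f(X_s)-2\kappa\big)ds
=e^{-\alpha_T}\int_T^u\big(\bar f(X_s)-2\kappa\big)ds
\le4\kappa\Lambda_T+\xi_T ,
\]
where we used \eqref{eq:clock}. This is \eqref{eq:path2} for the given rate
$r$.
\end{proof}

\subsection{Continuity of the value function}

\begin{thm}\label{thm:cont}
For every compact $L$ there is $M<\infty$ such that
$\ee^x\Lambda_{\sigma_n}\le M$ for all $x\in L$ and all $n$. The functions
$w_T$ converge to $w$ uniformly on $L$. In particular, $w$ is finite and
continuous.
\end{thm}
\begin{proof}
Use Lemma~\ref{lem:path} with $\eta=m/2$ and one fixed large integer $T_0$.
Since $|J_t|\le\|\bar f\|T_0$ for $t\le T_0$, we obtain
\[
Y_t\le\|\bar f\|T_0+\xi_{T_0}+\|g\|-\tfrac m2\Lambda_t,\qquad t\ge0 .
\]
As $\ee^xY_{\sigma_n}=w_n(x)\ge-\|g\|$, the first assertion holds with
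$M=\frac2m\big(\|\bar f\|T_0+\sup_{x\in L}\ee^x\xi_{T_0}+2\|g\|\big)$.

Now use Lemma~\ref{lem:path} with an arbitrary $\eta>0$. Together with
\eqref{eq:clock} it gives, for large integers $T$ and $t\ge T$,
\[
Y_t-Y_T\le J_t-J_T+2\|g\|e^{-\alpha_T}
\le\xi_T+\big(\eta+2\|g\|/T\big)\Lambda_t .
\]
Thus, for $x\in L$ and $n\ge T$,
\[
0\le w_n(x)-w_T(x)\le\ee^x\{Y_{\sigma_n}-Y_{\sigma_n\wedge T}\}
\le\ee^x\xi_T+\big(\eta+2\|g\|/T\big)M .
\]
Let $n\to\infty$, then $T\to\infty$, and finally $\eta\to0$.
\end{proof}

\subsection{Optimal stopping times}

On the event $\{\Lambda_\infty<\infty\}$ the integral $I_t$ converges as
$t\to\infty$, and $e^{-\alpha_t}\to0$ by \eqref{eq:clock}. On this event we set
$Y_\infty=\lim_{t\to\infty}Y_t=I_\infty$.

\begin{thm}\label{thm:opt}
We have $\ee^x\Lambda_{\tau^*}<\infty$, and every stopping time
$\sigma\le\tau^*$ satisfies
\begin{equation}\label{eq:bellman}
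w(x)=\ee^x\big\{I_\sigma+1_{\{\sigma<\infty\}}e^{-\alpha_\sigma}w(X_\sigma)\big\}.
\end{equation}
The time $\tau^*$ is optimal and $\tau_\ve$ is $\ve$-optimal. Moreover,
$\tau^*<\infty$ a.s.\ on $\{R<\infty\}$.
\end{thm}
\begin{proof}
Since $w_T$ increases to $w$, the times $\sigma_n$ increase to a limit
$\sigma_\infty\le\tau^*$. On $\{\sigma_\infty<\infty\}$ we have
$X_{\sigma_n}\to X_{\sigma_\infty}$ a.s.\ by quasi left-continuity. On the same
event, for fixed $k$ and large $n$,
\[
g(X_{\sigma_n})\ge w_{n-\sigma_n}(X_{\sigma_n})\ge w_k(X_{\sigma_n}).
\]
Letting $n\to\infty$ and then $k\to\infty$ gives
$g(X_{\sigma_\infty})\ge w(X_{\sigma_\infty})$. Hence $\sigma_\infty=\tau^*$
a.s., and $\ee^x\Lambda_{\tau^*}<\infty$ by Theorem~\ref{thm:cont} and monotone
convergence. The last assertion follows because $\Lambda_t\ge te^{-R}$.

Consequently $Y_t$ is a.s.\ defined for all $t\le\tau^*$, including $t=\infty$
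when $\tau^*=\infty$, and $|Y_t|$ is then at most the integrable variable
$\|f\|\Lambda_{\tau^*}+\|g\|$. Dominated convergence yields
\[
w(x)=\lim_{n\to\infty}\ee^xY_{\sigma_n}=\ee^xY_{\tau^*},
\qquad
\lim_{T\to\infty}\ee^xY_{\sigma\wedge T}=\ee^xY_\sigma
\quad\text{for every }\sigma\le\tau^* .
\]
So $\tau^*$ is optimal, for every starting point.

Let $\sigma\le\tau^*$. On $\{\sigma=\infty\}$ we have $Y_{\tau^*}=I_\sigma$. On
$\{\sigma<\infty\}$ we have $\tau^*=\sigma+\tau^*\circ\theta_\sigma$, whence
$Y_{\tau^*}=I_\sigma+e^{-\alpha_\sigma}(Y_{\tau^*}\circ\theta_\sigma)$. The
strong Markov property now gives \eqref{eq:bellman}. Finally,
$\tau_\ve\le\tau^*$, and $w(X_{\tau_\ve})\le g(X_{\tau_\ve})+\ve$ on
$\{\tau_\ve<\infty\}$ by the continuity of $w-g$ and the right-continuity of
paths. Thus \eqref{eq:bellman} implies $w(x)\le\ee^xY_{\tau_\ve}+\ve$.
\end{proof}

\section{Variational characterisation of the value function}\label{sec:VI}

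We use the same test functions as \cite{PS14}.

\begin{definition}
A continuous function $u$ is a \emph{viscosity supersolution} of \eqref{eq:VI}
if
\[
\min\big(-\laa\phi(x)+r(x)\phi(x)-f(x),\ u(x)-g(x)\big)\ge0
\]
whenever $\phi$ is in the domain of $\laa$, $\phi\le u$ and $\phi(x)=u(x)$. It
is a \emph{viscosity subsolution} if this minimum is $\le0$ whenever $\phi$ is
in the domain of $\laa$, $\phi\ge u$ and $\phi(x)=u(x)$. A \emph{viscosity
solution} has both properties.
\end{definition}

\begin{thm}\label{thm:visc}
Under the assumptions of Section~\ref{sec:general}, $w$ is a viscosity solution
of \eqref{eq:VI}.
\end{thm}
\begin{proof}
For $\phi$ in the domain of $\laa$, the function $H=\laa\phi-r\phi+f$ is
bounded and continuous. If $\sigma>0$ $\prob^x$-a.s., Dynkin's formula and
bounded convergence give, as $t\downarrow0$,
\begin{equation}\label{eq:dynkin}
\frac{\ee^x\{I_{\sigma\wedge t}
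+e^{-\alpha_{\sigma\wedge t}}\phi(X_{\sigma\wedge t})\}-\phi(x)}{t}
=\frac1t\,\ee^x\int_0^{\sigma\wedge t}e^{-\alpha_s}H(X_s)\,ds
\longrightarrow H(x).
\end{equation}

\emph{Supersolution.} Let $\phi\le w$ and $\phi(x)=w(x)$. The bounded stopping
time $t+\sigma_n\circ\theta_t$ has expected reward
$\ee^x\{I_t+e^{-\alpha_t}w_n(X_t)\}$, which cannot exceed $w(x)$. Monotone
convergence in $n$ gives $\ee^x\{I_t+e^{-\alpha_t}\phi(X_t)\}\le\phi(x)$. Hence
$H(x)\le0$ by \eqref{eq:dynkin} with $\sigma=\infty$. Also $w\ge g$.

\emph{Subsolution.} Let $\phi\ge w$ and $\phi(x)=w(x)$. We may assume that
$w(x)>g(x)$, and then $\tau^*>0$ $\prob^x$-a.s. By \eqref{eq:bellman} applied
to $\tau^*\wedge t$, the left-hand side of \eqref{eq:dynkin} with
$\sigma=\tau^*$ is non-negative. Hence $H(x)\ge0$.
\end{proof}

\section{Example}\label{sec:example}

We show that the integrable rate in (i) cannot be replaced by $h(t)=1/(1+t)$,
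and that a local bound on $\ee^x\tau^*$ does not imply the continuity of $w$.

Let $E=\{-1,0\}\cup\{1/n:n\ge2\}\cup\{2,3,\dots\}\subset\er$. The state $-1$ is
absorbing, and a state $n\ge2$ jumps to $-1$ at rate $1/n$. The states $0$ and
$1/n$ are left at rate $1$. From $0$ the process goes to $-1$. From $1/n$ it
goes to $n$ with probability $1/n$, and to $-1$ otherwise. The generator is a
bounded operator on $\mathcal C_0$, so (A1) holds. The absorption time $\zeta$
satisfies $\ee^x\zeta\le2+|x|$. With $\mu=\delta_{-1}$ we therefore have
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le2\,\prob^x\{\zeta>t\}\le\frac{2(3+|x|)}{1+t}.
\]
Take $g=r=0$, and let $f$ equal $-1$ at $-1$, $0$ on $E\cap[0,1/2]$, and $1$ on
$\{2,3,\dots\}$. Then $\mu(f)=-1$, stopping at $\zeta$ is optimal, and
$\tau^*\le\zeta$ has a locally bounded mean. However, $w(1/n)=1$ for every
$n\ge2$, while $w(0)=0$.

\end{document}
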